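# The Memory Cost of Forgetting on Demand in High-Dimensional Inference

Claude

*Autonomous unpublished manuscript*

**Abstract:** Summary statistics allow a data holder to remove records without retraining. We determine how large they must be if confidence intervals are to stay short. Suppose $N$ records with $p$ covariates are reduced to $M$ bits, and any $m$ of them may later have to be forgotten perfectly. For one coefficient of a Gaussian linear model with fixed sparsity and decaying correlations, and $M\gtrsim p\log^3(Np)$, the minimax interval length is, up to logarithmic factors,
$$\frac1{\sqrt N}+\Big(\frac mN\Big)^2\min\Big\{\frac mN,\ \sqrt{\frac pM},\ \frac p{\sqrt{NM}}\Big\}.$$
Nearly linear memory therefore supports $N^{5/6}$ removals at the root-$N$ rate. If a constant fraction may be removed, no summary is substantially smaller than the raw data or the Gram matrix, whichever is smaller. This remains true for online algorithms under certified removal. In sparse logistic regression, memory proportional to the raw data is needed. By contrast, when the oldest record is always removed first, efficient inference with perfect forgetting is possible in nearly linear memory.

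*Key words and phrases:* Data removal, Debiased lasso, Memory lower bound, Minimax rate, Summary statistics

## 1. Introduction

Privacy law creates two kinds of data removal. A retention limit removes records *on schedule*, oldest first. The right to erasure removes them *on demand*, and the data holder cannot know in advance which records will go. In both cases the holder would like to keep a compact summary, discard the raw data, and still report what retraining on the remaining records would have reported.

Li et al. (2021) studied removal on schedule in linear regression, under the name First-in-First-Delete (FIFD). Guo et al. (2020) introduced certified removal, which requires only approximate agreement with retraining, and Sekhari et al. (2021) achieved it from a stored Hessian. Xie et al. (2026) constructed confidence intervals after removal when the dimension is small relative to the sample size. Guo, Zhang and Zhang (n.d.) reached the high-dimensional case with dOnFL, a debiased lasso for FIFD computed from summary statistics. Their summaries include one $p\times p$ Gram matrix per batch, so when $p\gg N$ they are larger than the data they replace. Without removal, inference on one coefficient needs only $O(p)$ stored numbers (Han et al., 2024).

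Existing lower bounds do not say whether this gap is necessary. Ghazi et al. (2023) and Cherapanamjeri et al. (2025) treat empirical risk minimization or realizability on worst-case data. Radić et al. (2026) bound the memory needed to support a given learner, and Bhattacharjee et al. (2026) show that reproducing the ridge solution exactly takes order $p^2$ bits. A statistician, however, may change the estimator, and needs accuracy only under the model. Dagan and Shamir (2018) prove quadratic memory bounds for detecting correlations in i.i.d. streams. Their Gaussian bounds concern correlations of size at most $p^{-3}$ and do not involve removal.

We therefore optimize over all estimators and all summaries. Our contributions are the following. First, we find the minimax trade-off between interval length, memory and the number of removals on demand (Theorem 1). If a constant fraction of the records may be removed, a root-$N$ interval for a single prespecified coefficient costs about $p\min\{N,p\}$ bits. This holds even with three nonzero coefficients and a nearly identity covariance. When $p\ge N$, the required memory jumps by a factor $N^{1/3}$ as $m$ passes $N^{5/6}$.

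Second, we show that the obstruction extends beyond this setting. In sparse logistic regression nothing plays the role of the Gram matrix: order $Np$ bits are necessary, even when $N$ is a large power of $p$ (Theorem 2). For online algorithms, both thresholds persist under certified removal (Theorem 3).

Finally, we show that removal on schedule has no such cost. A stochastic gradient method attains the variance of the offline debiased lasso with perfect forgetting and about $p$ stored numbers (Theorem 4). This algorithm is assembled from known ingredients, and its role is to complete the separation. Theorems 3 and 4 address two directions proposed by Guo, Zhang and Zhang, namely certified removal in high dimensions and removal by an iterative algorithm.

The main new idea is that a removal request can plant a sparse signal *after* the summary has been written. Perfect forgetting then ties the accuracy of the estimator under every planted model to a single summary of pure noise. The common component of our distributions resembles the privacy blanket of Balle et al. (2019). The use of truncated Gaussian laws uniformly close to one centre follows Dagan and Shamir (2018). That deletions limit adaptivity is a familiar theme in streaming (Li et al., 2014).

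Section 2 defines the problem and gives the algorithms. Section 3 states the results, and Section 4 concludes. All proofs are in the Supplementary Materials that follow the references.

### 1.1 Notations

We write $\|\cdot\|_2$ for the Euclidean or spectral norm, $\|\cdot\|_{\max}$ for the largest absolute entry, and $H$ for entropy in nats. Throughout, $p\ge3$, $1\le m\le N/2$, $M\ge1$, and
$$\eta=\frac mN,\qquad L=\log(Np),\qquad \rho=\min\Big\{\eta,\sqrt{\frac pM},\frac p{\sqrt{NM}}\Big\}.$$
The level $\alpha\in(0,0.1]$ is fixed. Positive constants $c,C$ may change from line to line and depend only on parameters declared fixed. We set $R=C_0\sqrt L$ for a large constant $C_0$.

## 2. Forgetting Processes for Sparse Regression

### 2.1 Removal schemes

A record is $z=(x,y)\in\mathbb R^{p+1}$, and the target is the first regression coefficient $\beta_1$. For $D=(z_1,\dots,z_N)$ and a request $I\subset\{1,\dots,N\}$, let $D_I$ and $D_{-I}$ be the removed and the retained records.

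**Definition 1.** A *removal scheme* with capacity $m$ and memory $M$ consists of an estimator $A$, a summary $S(D)$ and a removal rule $\mathrm{Rem}(S,I,D_I)$. All three may use a random seed, which is independent of the data and the request and is not charged to memory. The summary is a word of a prefix-free binary code, with expected length at most $M$ for every $D$.

- The scheme *forgets perfectly* if $\mathrm{Rem}(S(D),I,D_I)$ has the law of $A(D_{-I})$ for all $D$ and all $|I|\le m$.
- It is *$(\varepsilon,\delta)$-certified* if instead $\mathbb P(\mathrm{Rem}\in B)\le e^\varepsilon\mathbb P(A(D_{-I})\in B)+\delta$ for all such $D,I$ and all Borel sets $B$.
- It is *online* if $S$ is computed one record at a time and every intermediate state obeys the length bound.
- It has *radius $\ell$* on a class of models if $\mathbb P(|A-\beta_1|>\ell)\le\alpha$ whenever $A$ is applied to $n$ i.i.d. records from a model in the class, $N-m\le n\le N$.

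**Remark 1.** *Radius $\ell$ means that $A\pm\ell$ is an honest confidence interval. Conversely, if an interval has coverage $1-\alpha/2$ and has length at most $2\ell$ with probability $1-\alpha/2$, its midpoint has radius $\ell$. The summary need not be additive, and it may be computed from all the data with unlimited working space.*

### 2.2 Removal on demand

Consider the model $x\sim\mathcal N(0,\Sigma)$, $y\mid x\sim\mathcal N(x^T\beta,\sigma^2)$. Let $\Theta=\Sigma^{-1}$, let $\Gamma$ be the covariance of $z$, and let $\gamma$ be the coefficient vector in the regression of $x_1$ on $x_{-1}$.

Clip each coordinate of each record to $[-R,R]$ and round it towards zero to a multiple of $1/N$. Let $G(D)$ be the average of $zz^T$ over the resulting records. A stored entry or column of $G(D)$ can be updated exactly upon removal. For every $D$ and $|I|\le m$,
$$\|G(D)-G(D_{-I})\|_{\max}\le2R^2\eta.\tag{2.1}$$

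We choose which entries to use by noisy ranking, a standard device in differential privacy (Dwork and Roth, 2014). Given scores $g_j$, the rule $\mathrm{Top}(B,\lambda)$ returns the $B$ indices with the largest $g_j+\lambda E_j$, or all indices if there are at most $B$. The $E_j$ are standard exponential variables from the seed, independent across indices and across uses of the rule.

**Algorithm 1** (the estimator $A$). Let $G$ be computed from the input records. Put $\nu=C\sqrt{L/N}$, $\nu'=CL^2(\rho+N^{-1/2})$ and $\lambda=CL^s(\eta+N^{-1/2})$, where $s$ is the sparsity level.

*Stage I: Coarse covariance.* Form a $p\times p$ matrix $\tilde G$ according to which term attains $\rho$.

- (a) If $\rho=\eta$, keep the covariate entries of $G$ chosen by $\mathrm{Top}(\lceil CpL\rceil,2R^2\eta)$ with scores $|G_{jk}|$, and set the others to zero.
- (b) If $\rho=\sqrt{p/M}$, use the average of $xx^T$ over a subsample that contains each record independently with probability $\pi=\min\{1,cM/(NpL)\}$.
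- (c) Otherwise, use the CountSketch estimate (Charikar et al., 2004) of the covariate block of $G$, with sparsity parameter $w=\lfloor cM/L^2\rfloor$.

*Stage II: Strong coordinates.* Grow a tree of index sets from the root $\emptyset$. A node $J$ with $|J|<s$ has children $J\cup\{j\}$, where the indices $j\notin J$ are chosen by $\mathrm{Top}(1024s,\lambda)$ with scores
$$g_j=\big|\det G_{J\cup\{j\},\,J\cup\{y\}}\big|.\tag{2.2}$$
Grow a second tree with $x_1$ as response and $x_{-1}$ as covariates. Let $\mathcal J$ be the union of $\{1\}$ and all nodes of both trees.

*Stage III: Estimation.* Call a model $(\Gamma',\Sigma',\beta')$ satisfying Assumption 1 below *feasible* if $\Gamma'$ is entrywise within $\nu$ of $G$ on the columns $\mathcal J\cup\{y\}$, $\|\Sigma'-\tilde G\|_{\max}\le\nu'$, and $\|\beta'_{\mathcal J^c}\|_2\le CL\lambda$. Output the smallest feasible $\beta_1'$, or zero if no model is feasible.

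The summary holds the subsample or the sketch, together with every entry and column that some request could cause to be selected. Section S6 shows that there are few of these.

### 2.3 Removal on schedule

Now records arrive one at a time, and only the last $N$ may influence the state. We combine staggered restarts (Braverman and Ostrovsky, 2007), iterative hard thresholding (Jain et al., 2014), and the correction of Zhang and Zhang (2014) evaluated on fresh data, as in Chernozhukov et al. (2018).

**Algorithm 2.** Choose an integer $T$ and put $n=\lfloor N/T\rfloor$. Start a new run every $n$ records, and erase a run when its first record expires. Each run has two stages.

*Stage I: Pilot estimates.* Split the first $n$ records of the run into $k=\lceil C\log N\rceil$ groups of size $n'=\lfloor n/k\rfloor$. Start from $b=0$. For each group, accumulate the average $g$ of $x_i(y_i-x_i^Tb)$, replace $b$ by $b+g/4$, and keep only its $1025s$ entries of largest absolute value. Call the result $\tilde\beta$. In parallel, obtain $\tilde\gamma$ in the same way from the regression of $x_1$ on $x_{-1}$.

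*Stage II: Bias-correction.* For each later record put $\hat\xi_i=x_{i1}-x_{i,-1}^T\tilde\gamma$ and $r_i=y_i-x_i^T\tilde\beta$. After $N'$ such records, four running sums give
$$\hat\beta_1=\tilde\beta_1+\frac{\sum\hat\xi_ir_i}{\sum\hat\xi_ix_{i1}},\qquad \widehat{\mathrm{se}}^{\,2}=\frac{\sum\hat\xi_i^2\,\sum r_i^2}{N'(\sum\hat\xi_ix_{i1})^2}.\tag{2.3}$$

At each time, report (2.3) from the oldest run. All summands and iterates are clipped at $(Np)^2$ and rounded to multiples of $(Np)^{-2}$.

## 3. Minimax Interval Length

**Assumption 1.** *For an integer $s\ge3$, the Gaussian linear model satisfies:*

*(i) the eigenvalues of $\Sigma$ lie in $[1/4,4]$, $1/2\le\sigma\le1$, and $\|\beta\|_2\le1$;*

*(ii) $\beta$ and the first row of $\Theta$ each have at most $s$ nonzero entries;*

*(iii) in each row of $\Sigma$, the $i$-th largest absolute entry is at most $16e^{-i/s}$.*

Denote this class by $\mathcal G_s$. It allows both $\Sigma=I$ and $\Sigma_{jk}=0.4^{|j-k|}$, the two covariance designs of Guo, Zhang and Zhang. Our lower bounds hold a fortiori on any larger class.

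The lower bounds rest on one lemma. A *centred family* consists of a law $Q$ and finitely many pairs of laws $P_\omega^\pm$, whose densities $f_\omega\pm h_\omega$ with respect to $Q$ lie in $[1-\theta,1+\theta]$, where $\theta=\eta/20$. A scheme *separates* the family if, for all $\omega$ and all sample sizes between $N-m$ and $N$, the estimator $A$ has sign $\pm$ under $P^\pm_\omega$ with probability at least $1-2\alpha$. Let $\iota_n$ be the least number such that
$$\operatorname*{avg}_\omega\ \mathbb E\Big|\mathbb E\Big[\sum_iu_i^\omega h_\omega(z_i)\,\Big|\,S\Big]\Big|\le\iota_n\sqrt{H(S)}\tag{3.1}$$
for every i.i.d. sample from $Q$ of size at most $n$, every discrete function $S$ of that sample, and all weights $u_i^\omega\in[-1,1]$ that are functions of $z_1,\dots,z_{i-1}$.

**Lemma 1.** *If a perfectly forgetting scheme with capacity $m$ and memory $M$ separates a centred family, then $\iota_N\sqrt M\ge1/4$.*

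The quantity $\iota_N$ involves only samples from $Q$, which carry no information about $\omega$. So the lemma applies even when a sample from $P_\omega^\pm$ reveals $\omega$ at once.

**Theorem 1.** *Fix $s\ge3$. Let $\ell^*$ be the infimum of the radii on $\mathcal G_s$ of perfectly forgetting schemes with capacity $m$ and memory $M$. Then*
$$\ell^*\ge c\big(N^{-1/2}+L^{-4}\eta^2\rho\big).$$
*If $M\ge CpL^3$, then Algorithm 1 gives*
$$\ell^*\le CL^C\big(N^{-1/2}+\eta^2\rho\big).$$

Suppose $p$ is polynomial in $N$. Among budgets $M\ge p$, and up to factors $N^{o(1)}$, the memory that is necessary and sufficient for radius $N^{-1/2+o(1)}$ is as follows.

| Capacity | Memory |
|---|---|
| $m\le N^{5/6}$ | $p$ |
| $m=N^\mu$, $5/6<\mu<1$ | $p+(m/N)^4\,p\min\{N,p\}$ |
| $m\asymp N$ | $\min\{Np,\ p^2\}$ |

For $p\ge N$ and $m\asymp N$, Theorem 1 also says that no $M$-bit summary does better, up to logarithms, than a random subsample of $M/p$ raw records.

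In the linear model, summaries begin to help once $N>p$. This fails for logistic regression. Let $\mathcal L_s$ be the class of laws on $\{-1,1\}^{p+1}$ with log-odds $x^T\beta$, $\|\beta\|_1\le1$, whose density with respect to the uniform law lies in $[1/2,2]$ and depends on at most $s$ covariates.

**Theorem 2.** *Fix an integer $d\ge1$ and $\eta_0>0$. Suppose $m\ge\eta_0N$, $p\ge4d+2$ and $N\le p^d$. If a perfectly forgetting scheme with capacity $m$ and memory $M$ has radius $\ell$ on $\mathcal L_{4d+2}$, then*
$$\ell\ge c\min\{1,\sqrt{p/M}\}.$$

No logarithm is lost here. Radius $O(N^{-1/2})$ requires $M\ge cNp$ for large $N$, while the whole data set occupies $N(p+1)$ bits.

**Theorem 3.** *Fix $d\ge1$ and $\eta_0>0$. Suppose $m\ge\eta_0N$, $2\alpha e^\varepsilon+\delta\le1/4$ and $1\le K\le cN/L^8$. An online $(\varepsilon,\delta)$-certified scheme with capacity $m$ and radius $\sqrt{K/N}$ on $\mathcal G_3$ has*
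$$M\ge c\,\frac{p\min\{N,p\}}{K^3L^{21}}.$$
*If it has this radius on $\mathcal L_{4d+2}$, with $p\ge4d+2$ and $N\le p^d$, then $M\ge cNp/(K^3L^{21})$.*

The last theorem shows that these costs come from not knowing which records will be removed.

**Theorem 4.** *Consider a sequence of models satisfying Assumption 1(i) and (ii), in which $s$ may grow. Suppose $T\to\infty$ and $sTL\log N=o(\sqrt N)$. The state of Algorithm 2 is a function of the clock and the last $N$ records, and occupies $O((p+sT)L)$ bits. At any time after the first $N$ arrivals,*
$$\frac{\hat\beta_1-\beta_1}{\widehat{\mathrm{se}}}\xrightarrow{d}\mathcal N(0,1),\qquad\frac{N\widehat{\mathrm{se}}^{\,2}}{\sigma^2\Theta_{11}}\xrightarrow{p}1.$$

The variance $\sigma^2\Theta_{11}/N$ is that of the offline debiased lasso on the whole window (van de Geer et al., 2014).

## 4. Conclusion

The cost of forgetting depends on who chooses the records to be forgotten. On schedule, the Gram matrices in dOnFL can be dispensed with for inference on a given coefficient. On demand, and with capacity proportional to $N$, one must keep about as many bits as the Gram matrix or the raw data contain.

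Several questions remain. Theorem 1 leaves open the logarithmic factors and the dependence on $s$. Its upper bound concerns memory only: Algorithm 1 uses a free seed and several passes over the data, and we do not bound the running time of its last stage. Condition (iii) enters only through cases (a) and (c) of Stage I, and the rate in those regimes may differ for dense covariances. For certified removal we have bounded the memory needed at the root-$N$ rate, but have not found the whole trade-off.

## References

Balle, B., J. Bell, A. Gascón, and K. Nissim (2019). The privacy blanket of the shuffle model. In *CRYPTO*.

Bhattacharjee, S., M. T. Farazi, M. N. Uddin, T. Sabrina, and C. M. R. Haider (2026). Forgetting by rewriting: Exact unlearning for written networks, and why output scores cannot prove forgetting. *arXiv:2611.41496*.

Braverman, V. and R. Ostrovsky (2007). Smooth histograms for sliding windows. In *FOCS*.

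Charikar, M., K. Chen, and M. Farach-Colton (2004). Finding frequent items in data streams. *Theoretical Computer Science 312*, 3–15.

Cherapanamjeri, Y., S. Garg, N. Rajaraman, A. Sekhari, and A. Shetty (2025). The space complexity of learning-unlearning algorithms. *arXiv:2506.13048*.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal 21*, C1–C68.

Dagan, Y. and O. Shamir (2018). Detecting correlations with little memory and communication. *arXiv:1803.01420*.

Dwork, C. and A. Roth (2014). The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science 9*, 211–407.

Ghazi, B., P. Kamath, R. Kumar, P. Manurangsi, A. Sekhari, and C. Zhang (2023). Ticketed learning-unlearning schemes. In *COLT*.

Guo, C., T. Goldstein, A. Hannun, and L. van der Maaten (2020). Certified data removal from machine learning models. In *ICML*.

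Guo, X., X. Zhang, and H. Zhang (n.d.). Online-forgetting process for debiased-lasso using summary statistics. Manuscript.

Han, R., L. Luo, Y. Lin, and J. Huang (2024). Online inference with debiased stochastic gradient descent. *Biometrika 111*, 93–108.

Jain, P., A. Tewari, and P. Kar (2014). On iterative hard thresholding methods for high-dimensional M-estimation. In *NeurIPS*.

Li, Y., H. L. Nguyen, and D. P. Woodruff (2014). Turnstile streaming algorithms might as well be linear sketches. In *STOC*.

Li, Y., C.-H. Wang, and G. Cheng (2021). Online forgetting process for linear regression models. In *AISTATS*.

Radić, L., V. Singhal, and A. Sanyal (2026). Why forget-only unlearning needs memorization. *arXiv:2610.10519*.

Sekhari, A., J. Acharya, G. Kamath, and A. T. Suresh (2021). Remember what you want to forget: Algorithms for machine unlearning. In *NeurIPS*.

Shamir, O. (2014). Fundamental limits of online and distributed algorithms for statistical learning and estimation. In *NeurIPS*.

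van de Geer, S., P. Bühlmann, Y. Ritov, and R. Dezeure (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Annals of Statistics 42*, 1166–1202.

Xie, J., L. Zhang, and S. Li (2026). Efficient machine unlearning with minimax optimality. *arXiv:2604.05669*.

Zhang, C.-H. and S. S. Zhang (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society Series B 76*, 217–242.

## Supplementary Materials

### S1. Proof of Lemma 1

Draw $z_1,\dots,z_N$ i.i.d. from $Q$ and, independently, $U_1,\dots,U_N$ i.i.d. uniform on $[0,1+\theta]$. Define the *core* $\mathcal C=\{i:U_i\le1-\theta\}$ and the side information
$$W=\big(\text{seed},\ U_1,\dots,U_N,\ (z_i)_{i\notin\mathcal C}\big).$$
Neither $W$ nor $S=S(z_1,\dots,z_N)$ depends on $\omega$. Given $W$, the core records are i.i.d. from $Q$, and $S$ is a function of them.

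Fix $\omega$ and drop it from the notation. For $t\in[-1,1]$, consider the request
$$I_t=\{i:U_i>f(z_i)+th(z_i)\}.$$
It avoids the core, so both $I_t$ and $D_{I_t}$ are functions of $W$. Replace each removed record by a blank symbol. The resulting entries are i.i.d. with law
$$\mu_t=\frac{(f+th)Q+\theta\,\delta_{\rm blank}}{1+\theta}.$$
The law of $|I_t|$ does not depend on $t$, and Markov's inequality gives $\mathbb P(|I_t|>m)\le N\theta/m=1/20$.

Define a function $\Phi$ of the blanked sequence as follows. It is zero if there are more than $m$ blanks. Otherwise it is the probability, over the seed, that $A$ is positive on the retained records. Let $F(t)=\int\Phi\,d\mu_t^{\otimes N}$. Given $I_{\pm1}$, the retained records are i.i.d. from $P^\pm$. Separation therefore gives
$$F(1)-F(-1)\ge0.95(1-4\alpha)\ge0.57.\tag{S.1}$$

The function $F$ is a polynomial, and
$$F'(t)=\sum_{i=1}^N\int\Phi\ d\Big(\mu_t^{\otimes(i-1)}\otimes\frac{hQ}{1+\theta}\otimes\mu_t^{\otimes(N-i)}\Big)=\frac1{1-\theta}\,\mathbb E\Big[\Phi\sum_{i\in\mathcal C}h(z_i)\Big].$$
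The second equality holds because core records are retained and $\mathbb P(i\in\mathcal C,\,z_i\in dz)=(1-\theta)Q(dz)/(1+\theta)$.

Let $Y_t$ be the indicator that $|I_t|\le m$ and $\mathrm{Rem}(S,I_t,D_{I_t})>0$. By perfect forgetting, $\Phi$ is the conditional mean of $Y_t$ given all the $z_i$ and $U_i$. We may thus replace $\Phi$ by $Y_t$ in the last expectation. Since $Y_t$ is a function of $(S,W)$,
$$|F'(t)|\le\frac1{1-\theta}\,\mathbb E\Big|\mathbb E\Big[\sum_{i\in\mathcal C}h_\omega(z_i)\,\Big|\,S,W\Big]\Big|.$$
The right side does not depend on $t$. Integrate over $t$, average over $\omega$, and apply (3.1) conditionally on $W$. Jensen's inequality, $H(S\mid W)\le M$ and (S.1) give $0.57\le2\iota_N\sqrt M/(1-\theta)$. As $\theta\le1/40$, the lemma follows. ∎

### S2. An information inequality

The next lemma combines the usual direct-sum argument (see, e.g., Shamir, 2014) with a spectral bound.

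**Lemma S1.** *Suppose that under $Q$ a record is $(\zeta,w_1,\dots,w_q)$ with independent components. Let $|\varphi|\le1$ and $\mathbb E[\varphi(\zeta,w_k)\mid\zeta]=0$ for all $k$. Let $S$ be a discrete function of $n$ i.i.d. records. For each $k$, let $V^k$ be a bounded $n\times r$ matrix whose $i$-th row is a function of $\mathcal F_i=(z_1,\dots,z_{i-1},\zeta_i)$. Then*
$$\operatorname*{avg}_{j\le r,\,k\le q}\mathbb E\Big|\mathbb E\Big[\sum_iV^k_{ij}\varphi(\zeta_i,w_{ik})\,\Big|\,S\Big]\Big|\le\Big\{\frac{2H(S)\max_k\mathbb E\|V^k\|_2^2}{qr}\Big\}^{1/2}.$$

*Proof.* Put $\mu_{ik}=\mathbb E[\varphi(\zeta_i,w_{ik})\mid S,\mathcal F_i]$ and $\mu_k=(\mu_{ik})_{i\le n}$. Pinsker's inequality gives $\mathbb E\mu_{ik}^2\le2I(w_{ik};S\mid\mathcal F_i)$. The variables $w_{i1},\dots,w_{iq}$ are independent given $\mathcal F_i$, so
$$\sum_kI(w_{ik};S\mid\mathcal F_i)\le I(w_i;S\mid\mathcal F_i)\le I(z_i;S\mid z_1,\dots,z_{i-1}).$$
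By the chain rule, $\sum_k\mathbb E\|\mu_k\|_2^2\le2H(S)$.

By the tower property, we may replace $\varphi(\zeta_i,w_{ik})$ by $\mu_{ik}$ on the left side of the claim. That side is then at most
$$\operatorname*{avg}_k\ r^{-1}\,\mathbb E\|(V^k)^T\mu_k\|_1\le\operatorname*{avg}_k\ r^{-1/2}\,\mathbb E\big[\|V^k\|_2\|\mu_k\|_2\big].$$
The Cauchy–Schwarz inequality completes the proof. ∎

### S3. Proof of the lower bound in Theorem 1

The term $N^{-1/2}$ follows from the usual two-point bound with $\Sigma=I$, $\sigma=1$ and $\beta=\pm cN^{-1/2}e_1$. It remains to obtain the second term.

*Step 1: Gaussian pairs.* Let $q=\lfloor(p-1)/2\rfloor$, and label $2q$ of the covariates other than $x_1$ as $v_1,\dots,v_q,w_1,\dots,w_q$. For a small constant $c_0$, take
$$a=c_0\eta/R^2,\qquad0<\tau^2\le c_0\eta/R^4.\tag{S.2}$$
For $\omega=(j,k)$, let
$$v_j=ax_1+\tau g+\xi,\qquad w_k=ay\pm\tau g+\xi',$$
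where $x_1,y,g,\xi,\xi'$ and all the remaining covariates are independent standard normal variables. The precision matrix of $(x_1,y,v_j,w_k)$ has quadratic form
$$x_1^2+y^2+\frac{(1+\tau^2)\{(v_j-ax_1)^2+(w_k-ay)^2\}\mp2\tau^2(v_j-ax_1)(w_k-ay)}{1+2\tau^2}.$$
Reading off the coefficients of $y^2$ and $x_1y$ gives
$$\beta_1=\pm\frac{a^2\tau^2}{1+2\tau^2+a^2(1+\tau^2)},\qquad|\beta_1|\ge\frac{a^2\tau^2}2.\tag{S.3}$$
Moreover, $\beta$ has three nonzero entries, $\|\beta\|_2=O(a)$, and $\sigma^{-2}\in[1,1+a^2]$. The matrix $\Sigma$ equals the identity outside a $3\times3$ block, and is within $O(a+\tau^2)$ of it on that block. Both models therefore lie in $\mathcal G_3\subset\mathcal G_s$.

*Step 2: Truncation.* Let $\kappa_t$ be $\mathcal N(t,1)$ conditioned on $[-R,R]$, and let $Q=\kappa_0^{\otimes(p+1)}$. Define $P_{jk}^\pm$ by drawing $x_1,y,g$ and the remaining covariates from $\kappa_0$, and then drawing $v_j\sim\kappa_{ax_1+\tau g}$ and $w_k\sim\kappa_{ay\pm\tau g}$. By (S.2), these shifts are at most $1/R$ in absolute value.

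Couple the draws one at a time. Then $N$ truncated records are within total variation $2N(p+2)e^{-(R-1)^2/2}\le\alpha$ of their Gaussian counterparts. By (S.3), a scheme with radius less than $a^2\tau^2/2$ separates the truncated pairs.

The density of $\kappa_t$ with respect to $\kappa_0$ is $r_t(v)=e^{tv}/\int e^{tv}d\kappa_0$. For $|t|\le1/R$ and $|v|\le R$,
$$r_t\le e,\qquad|\partial_tr_t|\le6R,\qquad|\partial_t^2r_t|\le11R^2.$$
The density of $P^\pm_{jk}$ is $\mathbb E_g[r_{ax_1+\tau g}(v_j)\,r_{ay\pm\tau g}(w_k)]$. At $\tau=0$ it is within $CaR^2$ of one. In its Taylor expansion in $\tau$, the linear term vanishes because $\mathbb Eg=0$, and the remainder is at most $C\tau^2R^2$. For small $c_0$ the family is therefore centred.

*Step 3: The bound on $\iota_n$.* Put $\psi_g(u,v)=r_{au+\tau g}(v)-r_{au-\tau g}(v)$. Then $|\psi_g|\le12R\tau|g|$ and $\int\psi_g(u,v)\,\kappa_0(dv)=0$. The symmetry of $g$ gives
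$$h_{jk}=\tfrac14\,\mathbb E_g\big[\psi_g(x_1,v_j)\,\psi_g(y,w_k)\big].$$
For fixed $g\ne0$, apply Lemma S1 with $r=q$ and
$$\varphi=\frac{\psi_g(y,w_k)}{12R\tau|g|},\qquad V^k_{ij}=\frac{u_i^{jk}\,\psi_g(x_{i1},v_{ij})}{12R\tau|g|}.$$
Given the earlier records and $x_{i1}$, the entries in row $i$ of $V^k$ are independent, centred and bounded by one. Applying Hoeffding's lemma row by row gives $\mathbb E\exp(t\,b^TV^kb')\le e^{t^2/2}$ for unit vectors $b,b'$. A union bound over $1/4$-nets of the two spheres gives $\mathbb P(\|V^k\|_2>2t)\le9^{n+q}e^{-t^2/2}$. Hence $\mathbb E\|V^k\|_2^2\le C(n+q)$. Integrating over $g$, we obtain
$$|h_{jk}|\le36R^2\tau^2,\qquad\iota_n\le CR^2\tau^2\,\frac{\sqrt{n+q}}q.\tag{S.4}$$

*Step 4: Conclusion.* Take $\tau^2=c_1\rho/R^4$ with $c_1\le c_0$ small. Since $\rho\le Cq/\sqrt{M(N+q)}$, (S.4) gives $\iota_N\sqrt M<1/4$. By Lemma 1 the scheme does not separate the family. Its radius is therefore at least $a^2\tau^2/2\ge cL^{-4}\eta^2\rho$. ∎

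### S4. Proof of Theorem 2

Let $Q$ be uniform. Form $4d+1$ disjoint groups of $q=\lfloor(p-1)/(4d+1)\rfloor$ covariates, none containing $x_1$. An index $\omega$ picks one covariate from each group. Their sum $Z$ takes $4d+2$ values.

Fix $b>0$. The $4d+2$ functions $Z^i$ and $e^{bZ}Z^i$, $0\le i\le2d$, are linearly independent on these values. Indeed, a nontrivial combination is either a polynomial of degree at most $2d$, or its $(2d+1)$-th derivative is $e^{bZ}$ times a nonzero polynomial of degree at most $2d$. By Rolle's theorem it has at most $4d+1$ real zeros. Hence there is a function $\Psi$ of $Z$ with
$$\mathbb E_Q[\Psi Z^i]=0,\qquad\mathbb E_Q[e^{bZ}(1+\Psi)Z^i]=0,\qquad0\le i\le2d.\tag{S.5}$$
Symmetrizing a monomial of degree $i$ in the chosen covariates gives a polynomial of degree $i$ in $Z$. Thus the multilinear expansions of $\Psi$ and of $e^{bZ}(1+\Psi)$ contain only monomials of degree at least $2d+1$.

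With $c_b=2/(1+\mathbb E_Qe^{bZ})$, define
$$f_t(x,-1)=c_b\{1+(1-e^{-tx_1})\Psi\},$$
$$f_t(x,1)=e^{tx_1+bZ}f_t(x,-1)=c_be^{bZ}\{1+(e^{tx_1}-1)(1+\Psi)\}.$$
By (S.5), $f_t$ has $Q$-integral one. Choose first $b$ and then $t_0$ small, depending only on $d$ and $\eta_0$. Then for $|t|\le t_0$ we have $|f_t-1|\le\eta_0/20$, and $f_tQ$ belongs to $\mathcal L_{4d+2}$ with $\beta_1=t$.

For $0<t\le t_0$, the laws $P_\omega^\pm=f_{\pm t}Q$ form a centred family with
$$h_\omega=\sum_{|B|\ge2d+1}c_B(x_1,y)\prod_{l\in B}x_{\omega_l},\qquad|c_B|\le Ct,$$
where $B$ ranges over sets of groups.

Consider one term, and fix the choices in the groups outside $B$. Apply Lemma S1 with one group of $B$ as $(w_1,\dots,w_q)$ and $\varphi=c_Bw_k/(Ct)$. The columns of $V^k$ are indexed by the $r=q^{|B|-1}\ge q^{2d}$ choices in the other groups of $B$. Each entry is $u_i^\omega$ times the corresponding monomial of record $i$.

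Each row of $V^k$ has squared norm at most $r$. For $i'<i$, the inner product of rows $i$ and $i'$ is a combination of $r$ orthonormal monomials of record $i$, with coefficients in $[-1,1]$ determined by the earlier records. Its second moment is at most $r$. Bounding the off-diagonal part of $V^k(V^k)^T$ by its Frobenius norm gives
$$\mathbb E\|V^k\|_2^2\le r+N\sqrt r\le Cr,$$
because $N\le p^d\le Cq^d$. Summing over $B$, we obtain
$$|h_\omega|\le Ct,\qquad\iota_N\le Ct/\sqrt p.\tag{S.6}$$
A scheme with radius less than $t$ separates this family. For $t=c\min\{1,\sqrt{p/M}\}$, this would contradict Lemma 1. ∎

### S5. Proof of Theorem 3

**Lemma S2.** *Suppose an online $(\varepsilon,\delta)$-certified scheme with $2\alpha e^\varepsilon+\delta\le1/4$ separates a centred family with $|h_\omega|\le\bar h$. If $1\le n\le N$ and $n\bar h^2L\le c$, then $\lceil N/n\rceil\iota_n\sqrt M\ge1/20$.*

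*Proof.* Use $\mathcal C$, $W$, the request $I_0$ and the indicator $Y=Y_0$ from Section S1. Let $\mathbb E_\pm$ refer to the experiment in which the core records are instead drawn from
$$Q_\pm=\{1\pm h_\omega/(1-\theta)\}Q.$$
The blanked entries then have law $\mu_{\pm1}$, so the retained records are i.i.d. from $P^\pm_\omega$. Given $|I_0|\le m$, the removal rule has the wrong sign with probability at most $2\alpha e^\varepsilon+\delta$. Hence
$$\mathbb E_+Y-\mathbb E_-Y\ge0.475.\tag{S.7}$$

Fix a sign, and cut the stream into $\lceil N/n\rceil$ blocks of at most $n$ records. In hybrid $l$, the core records in the first $l$ blocks follow $Q$ and the later ones follow $Q_\pm$. Let $S_l$ be the state after block $l$, and let $W_l$ consist of $W$ and the earlier blocks. Let $\Lambda$ be the likelihood ratio of $Q_\pm$ to $Q$ for the core of block $l$. Given $W_l$, this core affects $Y$ only through $S_l$. So the means of $Y$ in hybrids $l-1$ and $l$ differ by at most
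$$\mathbb E_Q\big|\mathbb E_Q[\Lambda-1\mid S_l,W_l]\big|.\tag{S.8}$$

Number the core records of the block, and let $\Lambda_i$ be the partial likelihood ratios. Stop this martingale when it first exceeds 2, and call the stopped value $\Lambda^*$. Then $\Lambda^*\le3$ and
$$\Lambda^*-1=\pm\frac2{1-\theta}\sum_iu_i^\omega h_\omega(z_i),$$
where $u_i^\omega=\Lambda_{i-1}/2$ up to and including the stopping time, and $u_i^\omega=0$ afterwards. These weights are admissible in (3.1).

Stopping requires a partial sum of the centred variables $\pm h_\omega(z_i)/(1-\theta)$ to exceed $\log2$. By Hoeffding's maximal inequality, its probability is at most $\exp\{-(\log2)^2/(8n\bar h^2)\}\le1/(100N)$. The martingale property then gives
$$\mathbb E_Q|\Lambda-\Lambda^*|\le2\,\mathbb E_Q[\Lambda^*;\text{stopping occurs}]\le0.06/N.$$
So the average of (S.8) over $\omega$ is at most $3\iota_n\sqrt M+0.06/N$.

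The last hybrid is the same for both signs. Summing over blocks and signs and using (S.7), we get $0.475\le6\lceil N/n\rceil\iota_n\sqrt M+0.12$. ∎

To prove the theorem, take $n=\lfloor c_2N/(KL^7)\rfloor$ with $c_2$ small. The bound on $K$ ensures that $n\ge1$.

For the Gaussian family, take $\tau^2=4a^{-2}\sqrt{K/N}$. This satisfies (S.2) because $K\le cN/L^8$, and the scheme separates the family. Here $\bar h=36R^2\tau^2\le CL^3\sqrt{K/N}$, so Lemma S2 applies. With (S.4) and $\bar h^{-2}\ge n$, it gives
$$M\ge c\Big(\frac nN\Big)^2\frac{q^2}{\bar h^2(n+q)}\ge c\Big(\frac nN\Big)^3\frac{Nq^2}{N+q}\ge c\,\frac{p\min\{N,p\}}{K^3L^{21}}.$$

For the logistic family, take $t=2\sqrt{K/N}\le t_0$. Lemma S2 and (S.6) give $M\ge c(n/N)^2Np/K$, which implies the second claim. ∎

### S6. Proof of the upper bound in Theorem 1

We may assume $N\ge CL$, since otherwise the estimator zero suffices.

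**Lemma S3.** *(i) Suppose every request changes every score by at most $\lambda$. Then there is a set of expected size at most $e^2B$, determined by $D$ and the seed, that contains the output of $\mathrm{Top}(B,\lambda)$ on $D_{-I}$ for every request $I$.*

*(ii) The score of an index that is not selected is at most the $B$-th largest score plus $\lambda\max_jE_j$.*

*Proof.* We may assume there are more than $B$ indices. Let $t$ be the $B$-th largest perturbed score on $D$. An index selected after any request has perturbed score at least $t-2\lambda$ on $D$. Take the set of all such indices.

Let $t_j\le t$ be the $B$-th largest perturbed score among the indices other than $j$. It is independent of $E_j$, so the exponential tail gives
$$\mathbb P(g_j+\lambda E_j\ge t-2\lambda)\le\mathbb P(g_j+\lambda E_j\ge t_j-2\lambda)\le e^2\,\mathbb P(g_j+\lambda E_j>t_j).$$
The last event says that $j$ is selected on $D$. Summing over $j$ proves (i). For (ii), an unselected score is at most the $B$-th largest perturbed score. ∎

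*Memory and forgetting.* The scores (2.2) are absolute determinants of order at most $s$, with entries bounded by $R^2$. By (2.1), a request changes them by at most $CR^{2s}\eta\le\lambda$.

On $D$, grow both trees with the sets of Lemma S3(i) in place of $\mathrm{Top}$. Distinct sets $J$ use independent exponentials, so each enlarged tree has at most $\sum_{l\le s}(1024e^2s)^l$ nodes in expectation. Store the columns of $G(D)$ indexed by $1$, by $y$, and by the members of these nodes. This takes $O(pL)$ bits in expectation.

For Stage I, case (a), store the entries given by Lemma S3(i), which takes $O(pL^2)$ bits in expectation. In case (b), store the subsample with its indices. In case (c), store the $O(wL)$ counters of the sketch of the unnormalized sum. The expected total is at most $M$ when $M\ge CpL^3$.

Upon a request, subtract the removed records from all stored sums and drop them from the subsample. The scores at a node $J$ involve only the response column and the columns in $J$. By induction on the depth, the trees for $D_{-I}$ lie in the enlarged trees and can be computed exactly. So can $\tilde G$ and the output. The scheme thus forgets perfectly on every data set.

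*Accuracy of Stage I.* Now let the input be at least $N/2$ i.i.d. records from a model in $\mathcal G_s$. With probability at least $1-\alpha/2$, no coordinate is clipped, all the $p^{O(s)}$ exponentials in the seed are at most $CL$, and, by Bernstein's inequality, $\|G-\Gamma\|_{\max}\le\nu$. We claim that, outside a further event of probability $\alpha/2$,
$$\|\tilde G-\Sigma\|_{\max}\le\nu'.$$

By Assumption 1(iii), fewer than $CpL$ entries of $\Sigma$ exceed $N^{-1/2}$ in absolute value. In case (a), Lemma S3(ii) therefore bounds every unselected entry of $G$ by $N^{-1/2}+\nu+CL^2\eta$, and the claim follows.

In case (b), the subsample has at least $\pi N/4\ge CL$ records by Chernoff's bound. Bernstein's inequality bounds the error by $C\sqrt{L/(\pi N)}\le\nu'$.

In case (c), we use the following guarantee of Charikar et al. (2004). For any $v\in\mathbb R^n$, the $O(w\log(n/\alpha))$ random signed sums of CountSketch give, with probability at least $1-\alpha/2$, an estimate with entrywise error at most $w^{-1/2}\min_{\|v'\|_0\le w}\|v-v'\|_2$. Let $v'$ consist of the entries of $\Sigma$ that exceed $N^{-1/2}$ in absolute value. The error relative to $G$ is then at most $p(\nu+N^{-1/2})/\sqrt w$, which proves the claim.

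*Accuracy of Stage II.* Let $J$ be a node of the first tree that is maximal among those contained in $\operatorname{supp}\beta$. If $J=\operatorname{supp}\beta$, then $\beta_{\mathcal J^c}=0$. Otherwise $|J|<s$. Let $\Delta$ be $\beta$ minus the population coefficient vector in the regression of $y$ on $x_J$. By the Schur complement formula, the scores (2.2) computed from $\Gamma$ equal $\det(\Sigma_{JJ})\,|(\Sigma\Delta)_j|$. They are within $\lambda$ of the scores computed from $G$.

The vector $\Delta$ is supported on $\operatorname{supp}\beta$, with $(\Sigma\Delta)_J=0$ and $\Delta^T\Sigma\Delta\ge\|\Delta\|_2^2/4$. Hence some $j\in\operatorname{supp}\beta\setminus J$ has $|(\Sigma\Delta)_j|\ge\|\Delta\|_2/(4\sqrt s)$. Since $\|\Sigma\Delta\|_2\le4\|\Delta\|_2$, the $1024s$-th largest absolute entry of $\Sigma\Delta$ is at most $\|\Delta\|_2/(8\sqrt s)$. By maximality, $j$ was not selected. Lemma S3(ii) gives
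$$4^{-s}\,\frac{\|\Delta\|_2}{8\sqrt s}\le CL\lambda.$$
Therefore $\|\beta_{\mathcal J^c}\|_2\le\|\Delta\|_2\le CL\lambda$. The second tree gives $\|\gamma_{\mathcal J^c}\|_2\le CL\lambda$ in the same way.

*Accuracy of Stage III.* The feasible set is compact, and we have shown that it contains the true model. Let $\Gamma'$ be any feasible model. Put $v=(1,-\gamma,0)$ and $v'=(-\beta',1)$; both have bounded $\ell_1$ norm. Under $\Gamma'$ the residual $y-x^T\beta'$ is uncorrelated with $x$, so $v^T\Gamma'v'=0$. Under $\Gamma$ we have $\Sigma(1,-\gamma)=e_1/\Theta_{11}$, so $v^T\Gamma v'=(\beta_1-\beta_1')/\Theta_{11}$.

The entries of $\Gamma-\Gamma'$ are at most $2\nu$ in absolute value in the rows and columns $\mathcal J\cup\{y\}$, and at most $2\nu'$ elsewhere. Hence
$$|\beta_1-\beta_1'|\le4\,|v^T(\Gamma-\Gamma')v'|\le C\nu+C\nu'\|\gamma_{\mathcal J^c}\|_1\|\beta'_{\mathcal J^c}\|_1\le C\nu+C\nu'L^2\lambda^2.$$
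This is at most $CL^C(N^{-1/2}+\eta^2\rho)$. ∎

### S7. Proof of Theorem 4

Constants in this proof are absolute. Every live run has read only records in the window, so the state is a function of the window and the clock. There are at most $2T$ live runs. At most one is in Stage I, and it holds $O(p)$ numbers. Each of the others holds $O(s)$ numbers. This gives the memory bound.

*Pilot estimates.* Let $v^+$ be obtained from a vector $v$ by keeping its $1025s$ largest entries in absolute value. Let $U$ be the union of the kept indices and $\operatorname{supp}\beta$, and let $B$ be the discarded part of $\operatorname{supp}\beta$. If $B\ne\emptyset$, then at least $1024s$ kept entries lie outside $\operatorname{supp}\beta$, and each dominates every entry of $v_B$. Thus $\|v_B\|_2\le\|(v-\beta)_U\|_2/32$, and
$$\|v^+-\beta\|_2\le\tfrac{33}{32}\|(v-\beta)_U\|_2.$$

Let $e_l=\|b-\beta\|_2$ after $l$ groups. The next group is independent of $b$. By Bernstein's inequality, with probability at least $1-1/N$,
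$$\|g-\Sigma(\beta-b)\|_{\max}\le C(1+e_l)\sqrt{L/n'}.$$
Since $\|I-\Sigma/4\|_2\le15/16$, it follows that
$$e_{l+1}\le0.97\,e_l+C(1+e_l)\sqrt{sL/n'}.$$
The last term absorbs the rounding errors, and clipping is inactive with probability tending to one. The hypothesis gives $sL/n'=o(N^{-1/2})$. After $k$ groups, $\|\tilde\beta-\beta\|_2=o(N^{-1/4})$ with probability tending to one. The same argument applies to $\tilde\gamma$.

*Asymptotic normality.* Up to a rounding error $o_p(N^{-1/2})$,
$$\hat\beta_1-\beta_1=\frac{\sum\hat\xi_i\{y_i-x_i^T\beta+x_{i,-1}^T(\beta-\tilde\beta)_{-1}\}}{\sum\hat\xi_ix_{i1}}.$$
Condition on pilots satisfying the bounds above. The summands in the numerator are i.i.d. with bounded fourth moments, variance $\sigma^2/\Theta_{11}+o(1)$, and mean
$$(\gamma-\tilde\gamma)^T\Sigma_{-1,-1}(\beta-\tilde\beta)_{-1}=o(N^{-1/2}).$$
By Chebyshev's inequality, the averages of $\hat\xi_ix_{i1}$ and $\hat\xi_i^2$ are $1/\Theta_{11}+o_p(1)$, and the average of $r_i^2$ is $\sigma^2+o_p(1)$. For the oldest run, $N-2n\le N'\le N$, so $N'/N\to1$. Lyapunov's central limit theorem and Slutsky's lemma give both claims. ∎
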